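# Parametric level statistics of all orders beyond the matrix chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the correlator of any number of level densities, taken at arbitrary values of a multicomponent perturbation, in the Gaussian random matrix model of a disordered system without time reversal symmetry. The results hold at the band centre in the limit of large matrices. The correlator is a finite sum of ordinary integrals of an explicit Gaussian-averaged determinant. If all Fourier times but one have the same sign, it reduces to one contour integral of elementary functions, and below the Heisenberg time to a sum over spanning trees. This gives the whole three-level correlator in closed form, in particular at three values of a single flux.

---

The levels of a disordered conductor move when a magnetic flux is varied. Szafer, Simons and Altshuler found that this motion has universal statistics once the energy is measured in level spacings and the flux in units set by the conductance [1]. The correlator of two level densities was computed exactly and identified with a dynamical correlator of the Calogero–Sutherland–Moser model [1,2]. Correlators of more densities were written as supersymmetric integrals [2], but the supermatrices grow with the number of densities, and the integrals were not evaluated.

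For unitary symmetry, Kanzieper and Freilikher [3] obtained a determinant for any number of densities. Their method rests on the Eynard–Mehta theorem [4] and needs the parameter values to form a *chain*, that is, a sequence with mutually orthogonal increments. Two values always form a chain (see also [5]). Three distinct values of a single flux never do. A general configuration couples every pair of matrices, and the Itzykson–Zuber integral cannot remove the angular variables when the couplings form cycles. Higher correlators have since been found semiclassically at one parameter value [6], and a third order flux correlator has been found perturbatively in the inverse conductance [7]. We know of no explicit result in the universal regime at three distinct values of a scalar flux.

Here we remove the restriction to chains, for the Gaussian model of [3] at the band centre. Theorem 1 gives the limiting correlator for every order and every configuration of parameter values. Theorem 2 evaluates it in elementary terms when all Fourier times but one have the same sign.

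The starting point is the known limit of ratios of characteristic polynomials at a single parameter value [8]. We also borrow three ideas from the supersymmetry method: the transfer of a Gaussian average to a small supermatrix [9], the Dyson–Maleev coordinates and their quartic action [10], and the sum over Andreev–Altshuler saddle points [11]. In [10] the integration domain is truncated and exactness is checked on the two-level function. We sum over all saddle points without truncation and prove that the result is exact.

Let $W_0,\dots,W_d$ be independent $N\times N$ matrices from the Gaussian Unitary Ensemble (GUE), normalized by $\langle W_{ij}W_{kl}\rangle=\delta_{il}\delta_{jk}$. Put

$$
H(X)=H_0+\sum_{k=1}^d X^kW_k,\qquad H_0=\frac{\sqrt N}{\pi}\,W_0. \tag{1}
$$

This is the model of [3], with the same $X$, in units where the mean level spacing at zero energy is one. The Heisenberg time is then $2\pi$. Fix $X_1,\dots,X_n\in\mathbb R^d$, not necessarily distinct, and let $\nu(E,X)=\operatorname{Tr}\delta(E-H(X))$. We study the correlator $k_N=\langle\prod_\alpha\nu(E_\alpha,X_\alpha)\rangle$ through

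$$
k_N[f]=\Big\langle\prod_{\alpha=1}^n\operatorname{Tr}f_\alpha(H(X_\alpha))\Big\rangle,\qquad
f_\alpha(E)=\int dt\,\varphi_\alpha(t)e^{-itE},\quad \varphi_\alpha\in C_c^\infty(\mathbb R). \tag{2}
$$

Each $f_\alpha$ is entire, has exponential type, and decays rapidly on horizontal lines. Hence $k_N[f]$ is an entire function of $X_1,\dots,X_n\in\mathbb C^d$. For complex vectors, $X\cdot X'$ and $X^2$ are bilinear, and $|X|$ is the Hermitian norm.

We first show that the limit $N\to\infty$ may be taken term by term in the Taylor series of this function. For a Hermitian matrix $H$, write $\zeta(v)=\det(v-H)$ and $g(v)=\operatorname{Tr}(v-H)^{-1}$.

**Lemma 1.** *Let $H=\sigma W$, with $W$ from the GUE and $\sigma^2/N$ in a compact subset of $(0,\infty)$. Fix $A,\eta>0$. Then $\langle e^{A|g(v)|}\rangle$ is bounded uniformly in $N$ and $|\operatorname{Im}v|\ge\eta$. So is each absolute moment of $\zeta(u)/\zeta(v)$ for $|u-v|\le A$, and of each derivative of this ratio or of $g$.*

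*Proof.* The eigenvalues form a determinantal process with a projection kernel $P$. Their mean density is at most $\mathrm{const}\cdot\sqrt N/\sigma$ by the Wegner estimate [12], and so is bounded. For real bounded $\phi$,

$$
\langle e^{\operatorname{Tr}\phi(H)}\rangle=\det\big(1+P(e^\phi-1)P\big)\le\exp\int(e^{\phi(x)}-1)P(x,x)\,dx .
$$

Therefore

$$
\big\langle e^{\operatorname{Tr}\phi(H)-\langle\operatorname{Tr}\phi(H)\rangle}\big\rangle\le\exp\big(\mathrm{const}\cdot e^{\|\phi\|_\infty}\|\phi\|_2^2\big). \tag{3}
$$

Taking for $\phi$ multiples of the real and imaginary parts of $(v-x)^{-1}$ bounds the exponential moments of $g-\langle g\rangle$.

Gaussian integration by parts gives $v\langle g\rangle=N+\sigma^2\langle g^2\rangle$. Since the variance of $g$ is bounded, this bounds $\langle g\rangle$ for $|v|\le6\sigma\sqrt N$. For larger $|v|$ we have $|g|\le2N/|v|$ unless $\|H\|>3\sigma\sqrt N$. That event has exponentially small probability, and $|g|\le N/\eta$ always. The first assertion follows.

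The inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ gives

$$
\Big|\frac{\zeta(u)}{\zeta(v)}\Big|\le\exp\Big(|u-v|\,|g(v)|+\frac{|u-v|^2\,|\operatorname{Im}g(v)|}{2|\operatorname{Im}v|}\Big).
$$

This bounds the ratio, and Cauchy's formula bounds the derivatives. ∎

**Lemma 2.** *On each compact subset of $\mathbb C^{nd}$, the function $k_N[f]$ is bounded uniformly in $N$.*

*Proof.* Let $f$ be one of the test functions and $F(H)=\operatorname{Tr}f(H)$. Put $F_s(H)=\langle F(H+\sqrt s\,W)\rangle_W$. This is entire in $s$, and $(F_s)_{s'}=F_{s+s'}$. The Brézin–Hikami formula [13] reads

$$
F_s(H)=\oint\frac{dv}{2\pi i}\int dt\,\varphi(t)\,e^{-itv-st^2/2}\,\frac{\zeta(v-ist)/\zeta(v)-1}{-ist},
$$

where the contour surrounds the spectrum. It extends from $s>0$ to all complex $s$ by analyticity. Open the contour to the lines $\operatorname{Im}v=\pm1$ and integrate twice by parts in $t$, which produces a factor $v^{-2}$. Lemma 1 then bounds every moment of $F_s(\sigma W)$, uniformly in $N$ and for bounded $s$.

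Now fix $H_0$ and $X\in\mathbb C^d$, and set $s=X^2$. Expand $F(H(X))=\sum_mI_m$ in Wiener chaos with respect to $W_1,\dots,W_d$. Then

$$
\|I_m\|_2^2=\frac{|X|^{2m}}{m!}\,\|\nabla^mF_s(H_0)\|^2 .
$$

For $\varrho>0$, the chaos components of $F_{s-\varrho}(H_0+\sqrt\varrho\,W)$ obey the same formula with $\varrho$ in place of $|X|^2$. Nelson's inequality [14] states that $\|I_m\|_r\le(r-1)^{m/2}\|I_m\|_2$ for $r\ge2$. If $\varrho\ge4r|X|^2$, summation over $m$ gives

$$
\|F(H(X))\|_r\le2\,\|F_{s-\varrho}(H_0+\sqrt\varrho\,W)\|_r
$$

at fixed $H_0$. Raise this to the power $r$ and average over $H_0$. The right side is bounded by the first paragraph, because $H_0+\sqrt\varrho\,W$ is a GUE matrix of variance $N/\pi^2+\varrho$. Hölder's inequality completes the proof. ∎

By Lemma 2 and Cauchy's estimates, it suffices to find the limits of the Taylor coefficients in $X$. Until Theorem 1, identities involving $X$ are identities of formal power series.

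We write $\operatorname{Tr}f_\alpha(H)$ as the Cauchy integral of $f_\alpha g$ over the two lines $\operatorname{Im}v=n+1-\alpha$ and $\operatorname{Im}v=-\alpha$. Let $J\subset\{1,\dots,n\}$ list the variables on upper lines, and let

$$
\eta_\alpha=\begin{cases}n+1-\alpha,&\alpha\in J,\\-\alpha,&\alpha\notin J,\end{cases}
\qquad \varepsilon_{\alpha\beta}=\operatorname{sgn}(\eta_\alpha-\eta_\beta). \tag{4}
$$

Then

$$
k_N[f]=\sum_J\frac{(-1)^{|J|}}{(2\pi i)^n}\int_{\operatorname{Im}v_\alpha=\eta_\alpha}d^nv\,\prod_\alpha f_\alpha(v_\alpha)\,\langle\Psi\rangle,\qquad
\Psi=\Big\langle\prod_\alpha\operatorname{Tr}\frac1{v_\alpha-H(X_\alpha)}\Big\rangle_W, \tag{5}
$$

where $\langle\cdot\rangle_W$ averages over $W_1,\dots,W_d$ only. From now on $\zeta$ and $g$ refer to $H_0$.

By Wick's theorem, each coefficient of $\Psi$ is an $N$-independent polynomial in traces of products of resolvents of $H_0$. A trace of $l$ resolvents is $(-1)^{l-1}$ times a divided difference of $g$ of order $l-1$. The lines in (5) are separated from each other, so Lemma 1 bounds each coefficient of $\langle\Psi\rangle$ on them. By dominated convergence, we need only its pointwise limit.

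Let $\epsilon^J_\alpha$ equal $1$ on $J$ and $-1$ on its complement $J^c$. For distinct arguments, with $\operatorname{sgn}\operatorname{Im}v_\alpha=\epsilon_\alpha^J$, Theorem 1.3.2 of Borodin and Strahov [8] gives

$$
\lim_{N\to\infty}\Big\langle\prod_\alpha\frac{\zeta(u_\alpha)}{\zeta(v_\alpha)}\Big\rangle
=\frac{\det\big[e^{-i\pi\epsilon^J_\beta(u_\alpha-v_\beta)}/(u_\alpha-v_\beta)\big]}{\det\big[1/(u_\alpha-v_\beta)\big]}
=\sum_{I:\,|I|=|J|}Z_{IJ}(u,v). \tag{6}
$$

The second equality is Laplace's expansion along the columns in $J$. By Cauchy's determinant formula,

$$
Z_{IJ}=e^{i\pi\sum_\alpha(\epsilon^J_\alpha v_\alpha-\epsilon^I_\alpha u_\alpha)}\,
\frac{\prod_{J\times I^c}(v_\alpha-u_\beta)\prod_{I\times J^c}(u_\alpha-v_\beta)}{\prod_{J\times J^c}(v_\alpha-v_\beta)\prod_{I\times I^c}(u_\alpha-u_\beta)}. \tag{7}
$$

By Lemma 1 and Vitali's theorem, the convergence in (6) is locally uniform, together with all derivatives.

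The key point is that the perturbation acts on (6) as a differential operator in a supermatrix argument, and that each term (7) is a superposition of eigenfunctions of this operator. Fix $J$, a point $v$ on the corresponding lines, and $u$ with $|u_\alpha-v_\alpha|=1/4$. Let $\Omega$ be an $(n|n)$ supermatrix. We treat functions of $\Omega$ as power series about $\Omega_0=\operatorname{diag}(v|u)$. The supertrace $\operatorname{Str}$ is the trace of the first block minus that of the second. Put

$$
\hat X_k=\operatorname{diag}(X_1^k,\dots,X_n^k\,|\,X_1^k,\dots,X_n^k).
$$

Let $\mathcal A$ be the constant coefficient operator in $\Omega$ defined by

$$
\mathcal A\,e^{-\operatorname{Str}\Omega Q}=\tfrac12\sum_k\operatorname{Str}(\hat X_kQ)^2\;e^{-\operatorname{Str}\Omega Q}. \tag{8}
$$

Then

$$
\Big\langle\prod_\alpha\frac{\det(u_\alpha-H(X_\alpha))}{\det(v_\alpha-H(X_\alpha))}\Big\rangle_W
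=e^{\mathcal A}\operatorname{Sdet}^{-1}(\Omega\otimes1-1\otimes H_0)\Big|_{\Omega=\Omega_0}. \tag{9}
$$

To see this, first take $\operatorname{Re}v_\alpha>\|H_0\|$. Represent both sides by Gaussian integrals over supervectors $\Phi_1,\dots,\Phi_N$, with weight

$$
\exp\Big(-\operatorname{Str}\Omega Q+\sum_{ij}(H_0)_{ij}\bar\Phi_i\Phi_j\Big),\qquad Q=\sum_i\Phi_i\bar\Phi_i .
$$

On the left, the average over $W_k$ inserts the exponential of

$$
\tfrac12\sum_{ij}(\bar\Phi_i\hat X_k\Phi_j)(\bar\Phi_j\hat X_k\Phi_i)=\tfrac12\operatorname{Str}(\hat X_kQ)^2 .
$$

The operator $e^{\mathcal A}$ inserts the same factors on the right. Each Taylor coefficient is rational in $v$, so (9) holds in general.

The entries of $\Omega_0$ are distinct, so perturbation theory diagonalizes $\Omega$, with eigenvalues $(v'|u')$ that are power series in $\Omega-\Omega_0$. The inverse superdeterminant in (9) equals $\prod_\alpha\zeta(u'_\alpha)/\zeta(v'_\alpha)$. Its average therefore converges, coefficient by coefficient, to $\sum_IZ_{IJ}(u',v')$.

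Fix $I$ with $|I|=|J|$. Split the superspace into a plus part, with even coordinates $J$ and odd coordinates $I$, and the complementary minus part. In this splitting put

$$
U_b=\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad
Q(b,c)=-i\,U_b\begin{pmatrix}\pi&0\\c&-\pi\end{pmatrix}U_b^{-1}.
$$

These are the Dyson–Maleev coordinates [10]. In even and odd blocks we write

$$
b=\begin{pmatrix}z&\theta\\\bar\xi&w\end{pmatrix},\qquad c=\begin{pmatrix}\tilde z&\xi\\\bar\theta&\tilde w\end{pmatrix}.
$$

The complex matrices $z$ and $w$ are indexed by $J\times J^c$ and $I\times I^c$. The anticommuting matrices $\theta$ and $\xi$ are indexed by $J\times I^c$ and $J^c\times I$, and $\bar\theta,\bar\xi$ have the transposed shapes. We choose

$$
\tilde z_{\beta\alpha}=\overline{z_{\alpha\beta}},\qquad
\tilde w_{\beta\alpha}=-\varepsilon_{\alpha\beta}\overline{w_{\alpha\beta}},\qquad
d\omega_{IJ}=\prod_{J\times J^c}\frac{d^2z_{\alpha\beta}}\pi\prod_{I\times I^c}\frac{\varepsilon_{\alpha\beta}\,d^2w_{\alpha\beta}}\pi. \tag{10}
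$$

Let $db\,dc$ be $d\omega_{IJ}$ times the Berezin measure for which $\exp(\operatorname{tr}\theta\bar\theta+\operatorname{tr}\xi\bar\xi)$ has integral one.

**Lemma 3.** *As power series in $\Omega-\Omega_0$,*

$$
Z_{IJ}(u',v')=\int db\,dc\;e^{-\operatorname{Str}\Omega Q(b,c)}.
$$

*Proof.* Put $\Omega^b=U_b^{-1}\Omega U_b$. Then

$$
\Omega^b=\begin{pmatrix}\Omega_{++}-b\Omega_{-+}&\Omega_{+-}+\Omega_{++}b-b\Omega_{--}-b\Omega_{-+}b\\\Omega_{-+}&\Omega_{--}+\Omega_{-+}b\end{pmatrix},
$$

and the exponent is

$$
i\pi\big(\operatorname{Str}\Omega^b_{++}-\operatorname{Str}\Omega^b_{--}\big)+i\operatorname{Str}(\Omega^b_{+-}c).
$$

At $\Omega_0$, the quadratic part in the commuting variables is

$$
i\sum(v_\alpha-v_\beta)|z_{\alpha\beta}|^2+i\sum\varepsilon_{\alpha\beta}(u_\alpha-u_\beta)|w_{\alpha\beta}|^2 .
$$

Its real part is negative definite. Every coefficient of the series is thus a convergent Gaussian integral of a polynomial. Total derivatives in $b$ at fixed $c$ integrate to zero, so $b$ may be shifted by any power series without constant term.

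The equation $\Omega^{b_*}_{+-}=0$ has such a solution $b_*$, since its linearization at $\Omega_0$ is invertible. Shifting by $b_*$ replaces $\Omega$ by the conjugate matrix $\Omega^{b_*}$. We may therefore assume that $\Omega_{+-}=0$.

Every term containing $\Omega_{-+}$ now has one more factor $b$ than factors $c$, and all other terms are balanced. By invariance under $b\mapsto e^{i\phi}b$, $c\mapsto e^{-i\phi}c$, the unbalanced terms do not contribute. The remaining Gaussian integral is

$$
e^{i\pi(\operatorname{Str}\Omega_{++}-\operatorname{Str}\Omega_{--})}\operatorname{Sdet}^{-1}\big(b\mapsto\Omega_{++}b-b\Omega_{--}\big).
$$

In terms of the eigenvalues of the two diagonal blocks, this is $Z_{IJ}(u',v')$. ∎

We can now apply $e^{\mathcal A}$ under the integral. Let $D_k$ multiply the $(\alpha,\beta)$ entry of a matrix by $X^k_\alpha-X^k_\beta$. The matrix $U_b^{-1}\hat X_kU_b$ has the same diagonal blocks as $\hat X_k$, and its only off-diagonal block is $D_kb$. Multiplying out, and using $\operatorname{Str}\hat X_k^2=0$, we find

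$$
\tfrac12\operatorname{Str}(\hat X_kQ)^2=-\pi\operatorname{Str}\big((D_k^2b)c\big)-\tfrac12\operatorname{Str}\big((D_kb)c\big)^2. \tag{11}
$$

Add the sum of these terms to $-\operatorname{Str}\Omega_0Q$. Regarding $u$ and $v$ as diagonal matrices, the part free of anticommuting variables is

$$
\begin{aligned}
S_{IJ}&=i\pi\sum_\alpha(\epsilon^J_\alpha v_\alpha-\epsilon^I_\alpha u_\alpha)+\Sigma(v;z,\tilde z)-\Sigma(u;w,\tilde w),\\
\Sigma(v;z,\tilde z)&=i\operatorname{tr}\big((vz-zv)\tilde z\big)-\sum_k\Big\{\pi\operatorname{tr}\big((D_k^2z)\tilde z\big)+\tfrac12\operatorname{tr}\big((D_kz)\tilde z\big)^2\Big\}.
\end{aligned} \tag{12}
$$

The anticommuting variables can be integrated out completely. We have

$$
(D_kb)c=\begin{pmatrix}(D_kz)\tilde z+(D_k\theta)\bar\theta&m_k\\(D_k\bar\xi)\tilde z+(D_kw)\bar\theta&(D_kw)\tilde w+(D_k\bar\xi)\xi\end{pmatrix},
\qquad m_k=(D_kz)\xi+(D_k\theta)\tilde w .
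$$

The only terms of (11) that are quartic in these variables are therefore

$$
-\tfrac12\operatorname{tr}\big((D_k\theta)\bar\theta\big)^2+\tfrac12\operatorname{tr}\big((D_k\bar\xi)\xi\big)^2 .
$$

Take independent GUE matrices $G_k$ and $G'_k$, indexed by $J$ and $I$ and normalized like $W_k$. Since $\langle e^{\operatorname{tr}GA}\rangle=e^{\operatorname{tr}A^2/2}$, the quartic terms may be replaced, under the average $\langle\cdot\rangle_G$ over these matrices, by

$$
-i\operatorname{tr}\big(G_k(D_k\theta)\bar\theta\big)+\operatorname{tr}\big(G'_k(D_k\bar\xi)\xi\big).
$$

Now use $\operatorname{tr}(A\,D_kB)=-\operatorname{tr}((D_kA)B)$, and $\operatorname{tr}AB=-\operatorname{tr}BA$ for two anticommuting matrices. The remaining exponent becomes $\operatorname{tr}\theta'\bar\theta+\operatorname{tr}\xi'\bar\xi$, where

$$
\begin{aligned}
\theta'&=i(v\theta-\theta u)-\sum_k\Big[\pi D_k^2\theta+\big((D_kz)\tilde z+iG_k\big)D_k\theta+m_k\,D_kw\Big],\\
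\xi'&=i(\xi u-v\xi)-\sum_kD_k\Big[\pi D_k\xi-\xi\big((D_kw)\tilde w+G'_k\big)-\tilde z\,m_k\Big].
\end{aligned} \tag{13}
$$

Read with complex $\theta$ and $\xi$, Eq. (13) defines a linear map $\mathcal M_{IJ}:(\theta,\xi)\mapsto(\theta',\xi')$ on a space of dimension $2|J|(n-|J|)$. The Berezin integral equals $\det\mathcal M_{IJ}$. The average $\langle\det\mathcal M_{IJ}\rangle_G$ is a polynomial in all remaining variables. This leads to the general solution.

**Theorem 1.** *For the model (1), any $n$ and $d$, any $X_1,\dots,X_n\in\mathbb R^d$, and test functions as in (2), the limit $k[f]=\lim_{N\to\infty}k_N[f]$ exists and equals*

$$
\boxed{\;k[f]=\sum_{|I|=|J|}\frac{(-1)^{|J|}}{(2\pi i)^n}\int d\omega_{IJ}\int_{\mathbb R^n}d^nE\,\prod_\alpha f_\alpha(E_\alpha)\;
\frac{\partial^n}{\partial u_1\cdots\partial u_n}\Big[e^{S_{IJ}}\langle\det\mathcal M_{IJ}\rangle_G\Big]_{u=v=E}\;} \tag{14}
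$$

*The sum is over pairs of subsets of $\{1,\dots,n\}$ of equal size, and the ingredients are given by (4), (10), (12) and (13). The integral over $E$ vanishes for $(z,w)$ outside a compact set independent of $X$. The limit is entire in $X$ and depends only on the differences $X_\alpha-X_\beta$. The measures $k_N$ converge vaguely to the measure determined by (14).*

*Proof.* Applying $\partial_{u_1}\cdots\partial_{u_n}$ at $u=v$ to the left side of (9) gives $\Psi$. We have shown that each Taylor coefficient of the average of (9) converges to that of

$$
\sum_I\int d\omega_{IJ}\,e^{S_{IJ}}\langle\det\mathcal M_{IJ}\rangle_G ,
$$

uniformly on the torus $|u_\alpha-v_\alpha|=1/4$. These coefficients are holomorphic in $u$ on the enclosed polydisc. By Cauchy's formula their derivatives at $u=v$ converge as well.

Insert the result into (5). For each coefficient the integrals over $v,z,w$ converge absolutely, so we may integrate over $v$ first. At $u=v$, the differentiated bracket depends on $v$ through a polynomial times $\exp(i\sum_\alpha v_\alpha\tau_\alpha)$, where

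$$
\tau_\alpha=\pi(\epsilon^J_\alpha-\epsilon^I_\alpha)+\sum_\beta\Big[|z_{\alpha\beta}|^2-|z_{\beta\alpha}|^2+\varepsilon_{\alpha\beta}\big(|w_{\alpha\beta}|^2+|w_{\beta\alpha}|^2\big)\Big]. \tag{15}
$$

Absent matrix entries are read as zero. The lines of integration may thus be moved to the real axis, and the result is a finite combination of products of derivatives of the $\varphi_\alpha(\tau_\alpha)$.

By (4), $\sum_\alpha\eta_\alpha\tau_\alpha\ge\sum|z_{\alpha\beta}|^2+\sum|w_{\alpha\beta}|^2$. This proves the compact support in $(z,w)$. The right side of (14) is therefore entire in $X$, and its Taylor coefficients are the limits of those of $k_N[f]$. Lemma 2 gives (14). The parameters enter only through the $D_k$, hence only through their differences.

Finally, Lemma 1 and Hölder's inequality bound the mass of the positive measure $k_N$ on unit cubes, uniformly. Products of our test functions span a dense subspace of the Schwartz space, and vague convergence follows. ∎

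Suppose that each $\varphi_\alpha$ is supported in $t>0$ or in $t<0$. One of its two lines in (5) can then be moved to infinity, and only $J=\{\alpha:t_\alpha>0\}$ contributes. By (15), $\sum_{\alpha\in J}\tau_\alpha\ge2\pi|J\setminus I|$. So the term $I$ appears only when the total positive time reaches $|J\setminus I|$ Heisenberg times. Below the Heisenberg time the single term $I=J$ is exact.

When $J^c$ has one element, the correlator contains one advanced and any number of retarded Green functions. In this case it has a closed form at all times.

**Theorem 2.** *In the setting of Theorem 1, let $n=p+1\ge2$ and choose the origin of parameter space so that $X_n=0$. Let $\varphi_1,\dots,\varphi_p$ be supported in $t>0$ and $\varphi_n$ in $t<0$. Put*

$$
T=\sum_{\alpha=1}^pt_\alpha,\qquad Y=\sum_{\alpha=1}^pt_\alpha X_\alpha,\qquad h_\alpha=X_\alpha\cdot Y .
$$

*Then $k[f]=\int d^pt\;\varphi_1(t_1)\cdots\varphi_p(t_p)\,\varphi_n(-T)\,K(t)$, with the form factor*

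$$
\begin{aligned}
K(t)={}&e^{-\pi\sum_\alpha t_\alpha X_\alpha^2-Y^2/2}\int_{1-i\infty}^{1+i\infty}\frac{d\mu}{2\pi i}\,\frac{e^{2\pi\mu}}{\mu^2}\\
&\times\det\big[(\mu-h_\alpha)\delta_{\alpha\beta}+t_\alpha X_\alpha\cdot X_\beta\big]_{\alpha,\beta=1}^p\;\prod_{\alpha=1}^p\frac{1-e^{-t_\alpha(\mu-h_\alpha)}}{\mu-h_\alpha}.
\end{aligned} \tag{16}
$$

*Proof.* The integrand is entire in $X$ and is $O(|\mu|^{-2})$, locally uniformly in $X$ and $t$. So both sides of the asserted identity are entire, and we may compare Taylor coefficients. Only $J=\{1,\dots,p\}$ contributes to (5). Since $X_n=0$, we have $\Psi=\Psi_p[g]\,g(v_n)$. Here $\Psi_p[g]$ is the Wick expansion of the first $p$ traces, written through divided differences of $g$. In this form it makes sense for any holomorphic function $g$.

*The average over $H_0$.* Put $y=v_n-i\mu$ and

$$
g_\mu(v)=-i\pi+\frac1{v-v_n}-\frac1{v-y}.
$$

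We claim that for every polynomial $\mathcal P$ in values and derivatives of $g$ in the upper half plane,

$$
\lim_{N\to\infty}\langle\mathcal P[g]\,g(v_n)\rangle=-i\pi\,\mathcal P[-i\pi]+i\int_{1-i\infty}^{1+i\infty}\frac{d\mu}{2\pi i}\,\frac{e^{2\pi\mu}}{\mu^2}\,\mathcal P[g_\mu]. \tag{17}
$$

It suffices to prove this for $\mathcal P[g]=\exp\sum_j\int_{v_j}^{u_j}g$, with any number of distinct points in the upper half plane. Indeed, the convergence is locally uniform and both sides are holomorphic in these points, so the polynomials follow by differentiation. For this functional,

$$
\mathcal P[g_\mu]=\psi(y):=\prod_je^{-i\pi(u_j-v_j)}\frac{(u_j-v_n)(v_j-y)}{(v_j-v_n)(u_j-y)}.
$$

The last term of (17) is the integral of $(2\pi i)^{-1}e^{2\pi i(y-v_n)}\psi(y)/(y-v_n)^2$ along a horizontal line below $v_n$. Closing upward, the right side of (17) becomes

$$
i\pi\psi(v_n)+\psi'(v_n)+\sum_j\operatorname*{Res}_{y=u_j}\frac{e^{2\pi i(y-v_n)}\psi(y)}{(y-v_n)^2}.
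$$

The left side is the derivative of (6) with respect to $u_n$ at $u_n=v_n$. The term $I=J$ of (6) is $e^{i\pi(u_n-v_n)}\psi(u_n)$ and yields the first two terms above. By (7), the term in which $n$ replaces $j$ in $I$ yields the residue at $u_j$. This proves (17).

*The constant in $g_\mu$.* Put $R_\alpha=(v_\alpha-H_0)^{-1}$ and $V_\alpha=\sum_kX_\alpha^kW_k$. The series $\Psi_p$ comes from contracting the words $\operatorname{Tr}R_\alpha(V_\alpha R_\alpha)^m$. Adding a constant $\kappa$ to $g$ changes only those index loops that carry a single resolvent. Such a loop is either a word with $m=0$, or is formed by contracting the two neighbouring factors in $V_\alpha R_\alpha V_\alpha$. In the second case, selecting the constant replaces this subword by $\kappa X_\alpha^2$. Summing over all selections shows that $\Psi_p[\kappa+g]$ is the Wick expansion of

$$
\prod_\alpha\Big(\kappa+\operatorname{Tr}\frac1{v_\alpha-H_0-V_\alpha-\kappa X_\alpha^2}\Big).
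$$

The additive constants $\kappa$ disappear on integration against $f_\alpha$, because $\varphi_\alpha(0)=0$. For the same reason the first term of (17) does not contribute.

*Reduction to $2\times2$ supermatrices.* The remaining part of $g_\mu$ is $\operatorname{Str}(v-\Lambda)^{-1}$ with $\Lambda=\operatorname{diag}(v_n|y)$. Take independent Gaussian $(1|1)$ supermatrices $\mathsf W_k$ with

$$
\langle\mathsf W_{11}^2\rangle=1,\qquad\langle\mathsf W_{22}^2\rangle=\langle\mathsf W_{12}\mathsf W_{21}\rangle=-1 .
$$

They satisfy $\langle\mathsf WA\mathsf W\rangle=\operatorname{Str}A$ and $\langle\operatorname{Str}A\mathsf W\operatorname{Str}B\mathsf W\rangle=\operatorname{Str}AB$. These are the GUE contraction rules with traces replaced by supertraces. We may therefore evaluate the Wick expansion with $\Lambda,\mathsf W_k$ in place of $H_0,W_k$.

Each coefficient of $\Psi_p[g_\mu]$ is bounded on the contours, so the integrations over $v$ and $\mu$ may be interchanged. Closing the lines $v_1,\dots,v_p$ downward, with the factors $-1/2\pi i$ from (5), gives

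$$
\int d^pt\,\prod_\alpha\varphi_\alpha(t_\alpha)e^{-\pi t_\alpha X_\alpha^2}\;\Big\langle\prod_\alpha\operatorname{Str}e^{-it_\alpha M_\alpha}\Big\rangle,\qquad M_\alpha=\Lambda+\sum_kX^k_\alpha\mathsf W_k. \tag{18}
$$

For a $(1|1)$ supermatrix,

$$
\operatorname{Str}f(M)=f(M_{11})-f(M_{22})+\frac{f'(M_{11})-f'(M_{22})}{M_{11}-M_{22}}\,M_{12}M_{21}.
$$

In particular,

$$
\operatorname{Str}e^{-itM}=\int_0^tdr\;e^{-i(t-r)M_{11}-irM_{22}}\big[-i(M_{11}-M_{22})-tM_{12}M_{21}\big].
$$

Use this for each factor in (18). The exponentials have the average

$$
\exp\Big(-iTv_n-\tfrac12Y^2-\sum_\alpha r_\alpha(\mu-h_\alpha)\Big).
$$

They shift the mean of $-i[(M_\alpha)_{11}-(M_\alpha)_{22}]$ from $\mu$ to $\mu-h_\alpha$. These differences have zero variances and covariances, so each may be replaced by its shifted mean. Wick's theorem for the anticommuting entries then gives the determinant in (16), and the integrals over $r_\alpha$ give the product. The last integral is $(2\pi i)^{-1}\int dv_n\,f_n(v_n)e^{-iTv_n}=-i\varphi_n(-T)$. Its factor $-i$ cancels the factor $i$ in (17). ∎

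We close with three consequences of Eq. (16).

**(i) Times below the Heisenberg time.** Let $T<2\pi$. The contour in (16) may be closed to the left, and the only pole is $\mu=0$. The determinant is $\det(\mu-L)$, where $L\operatorname{diag}(t)$ is the Laplacian of the complete graph on $\{1,\dots,p\}$ with edge weights $t_\alpha t_\beta X_\alpha\cdot X_\beta$. It vanishes at $\mu=0$. By the matrix-tree theorem, its derivative there is $(-1)^{p-1}T/\prod_\alpha t_\alpha$ times the weighted number of spanning trees. Since $\sum_\alpha t_\alpha h_\alpha=Y^2$, we obtain

$$
K(t)=T\,e^{-\pi\sum_\alpha t_\alpha X_\alpha^2}\prod_{\alpha=1}^p\frac{\sinh(t_\alpha h_\alpha/2)}{t_\alpha h_\alpha/2}\;\sum_{\mathcal T}\prod_{(\alpha\beta)\in\mathcal T}\big(-t_\alpha t_\beta\,X_\alpha\cdot X_\beta\big), \tag{19}
$$

where $\mathcal T$ runs over the trees on $\{1,\dots,p\}$. Products of hyperbolic sines also occur in the one-matrix model at $N\to0$, and, together with a tree polynomial, in the counting of one-faced graph embeddings [15].

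**(ii) A scalar flux.** For $d=1$, Cayley's formula sums the trees. For any number of flux values, with $t_1,\dots,t_p>0$ and $T<2\pi$,

$$
K(t)=(-1)^{p-1}\frac{T}{Y^2}\,e^{-\pi\sum_\alpha t_\alpha X_\alpha^2}\prod_{\alpha=1}^p2\sinh\frac{t_\alpha X_\alpha Y}2, \tag{20}
$$

with the value at $Y=0$ taken by continuity.

**(iii) Two and three levels at all times.** For $p=1$ the determinant equals $\mu$, and

$$
K(t)=e^{-X_1^2(\pi t+t^2/2)}\int_0^{\min(t,2\pi)}dr\,e^{rtX_1^2}.
$$

This is the Fourier transform of the known two-level correlator [1]. For $p=2$ the determinant equals $\mu(\mu-T\,X_1\cdot X_2)$, and

$$
\begin{aligned}
K(t_1,t_2)={}&e^{-\pi(t_1X_1^2+t_2X_2^2)-Y^2/2}\int_0^{t_1}\!dr_1\int_0^{t_2}\!dr_2\;e^{r_1h_1+r_2h_2}\\
&\times\Big[\delta(2\pi-r_1-r_2)-T\,(X_1\cdot X_2)\,\Theta(2\pi-r_1-r_2)\Big],
\end{aligned} \tag{21}
$$

where $\Theta$ is the step function.

Equation (21) determines the whole connected three-level correlator. For arbitrary test functions (2), the limiting third cumulant is

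$$
\int d^3t\;\delta(t_1+t_2+t_3)\,\varphi_1(t_1)\varphi_2(t_2)\varphi_3(t_3)\,K_3(t).
$$

To evaluate $K_3$, take the level whose time differs in sign from the other two, place its parameter value at the origin, and insert the moduli of the other two times into (21).

To prove this, first let each $\varphi_\alpha$ be supported in an open half-line. The means then tend to zero by (14). If the signs are mixed, the claim is Theorem 2 or its complex conjugate. If all signs agree, $J$ is empty or full, and its term in (14) is $\prod_\alpha\pi\varphi_\alpha(0)=0$. In general, (3) bounds the $L^3$ norm of $\operatorname{Tr}f-\langle\operatorname{Tr}f\rangle$ by $\mathrm{const}\cdot(\|f\|_2+\|f\|_\infty)$. Cutting a shrinking neighbourhood of $t=0$ out of each $\varphi_\alpha$ therefore changes the cumulant by an amount that tends to zero uniformly in $N$. Since $K_3$ is locally bounded, the claim follows.

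If $X_1\cdot X_2=0$, the points $X_1,0,X_2$ form a chain, and (21) vanishes for $T<2\pi$. For three distinct values of a scalar flux it is nonzero throughout this range. It is positive when the origin lies between $X_1$ and $X_2$, and negative otherwise.

To conclude, Eq. (14) gives all parametric density correlators of the Gaussian unitary model at the band centre, with no condition on the positions of the parameter values. With one advanced Green function they reduce to the single integral (16), which includes the complete three-level correlator. When there are at least two times of each sign, we have not reduced (14) further. The orthogonal and symplectic classes, and the derivation of the model (1) from a microscopic Hamiltonian, are not treated here.
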